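# One Selection for All Instruments: Rate-Optimal Specification Tests for a Continuum of Conditional Moment Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how small a misspecification can be detected in models defined by a continuum of conditional support function inequalities. The standard procedures pair each inequality with an instrument function. We show that this can cost a power of the sample size, because the violated inequality may change with the covariates. In the two-period fixed effects logit model, these procedures miss an omitted time effect of order $o(n^{-1/4})$. We propose a test that asks whether a single selection of residuals is compatible with all instruments at once. It controls size in every finite sample, needs no identification or differentiability condition, and requires one search over the parameter space, with no bootstrap or sample splitting. In tame (o-minimal) models it detects root-$n$ violations that occur with nonvanishing probability, however the violated inequality moves. With additional instruments, it matches the exponent of an oracle test at every tame alternative in discrete outcome models. For violated directions of limited smoothness, we derive the minimax exponent and show that the test attains it adaptively.

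**Keywords:** Minimax Testing, Moment Inequality, Partial Identification, Specification Testing, Support Function

## 1 Introduction

Many partially identified models assert that a conditional mean lies in a convex set that depends on covariates and parameters. Examples include games with multiple equilibria and nonlinear panels with fixed effects. The support function turns this assertion into a continuum of conditional moment inequalities, one for each direction. The model is refuted if every parameter value violates some inequality at some covariate values.

Marcoux, Russell, and Wan (2024, henceforth MRW) give a specification test for such models that needs neither a polynomial minorant nor differentiable moments, and that searches the parameter space only once. Their power result has two limitations. It operates at the rate $q_n^{-1/2}$, where $q_n=o(n)$ is a subsample size. It also assumes that *the same* inequality is violated throughout a set of covariate values whose probability stays away from zero. The second limitation turns out to be the more serious. When the boundary of the predicted set rotates with the covariates, a small departure from the model can be present at every covariate value, while each individual inequality fails only on a vanishing set.

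This paper asks how much power is attainable without identification or smoothness conditions under the null. There are three main findings.

First, the usual conversion to unconditional moments can lose a polynomial factor. With $d$ covariates, a violation of size $\delta$ can produce unconditional moments no larger than a constant times $\delta^{1+d}$. Studentizing and enlarging the class of nonnegative instruments only improves this to $\delta^{1+d/2}$ (Proposition 3.1).

Second, the loss is avoidable. Exchanging a minimum and a maximum in the test statistic gives a *joint selection* test that is valid at every sample size (Theorem 3.1). In tame models, it has root-$n$ power when the violated inequality is allowed to depend on the covariates. An enlarged version detects every tame sequence of alternatives whose mean squared distance from the model is at least $n^{-1+\varepsilon}$. With discrete outcomes, no valid test has power when this distance is $o(n^{-1})$ (Theorem 3.2).

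Third, when the violated direction has Hölder smoothness $s$, the minimax separation rate is $n^{-\beta+o(1)}$, where

$$\beta=\min\left\{\frac12,\ \frac{\kappa s}{2(\kappa-1)s+d}\right\} \tag{1.1}$$

and $\kappa\in[1,2]$ measures the curvature of the predicted set. The test attains this exponent without knowing $s$ or $\kappa$ (Theorem 3.3).

The results cover bounded moments that are concave and Lipschitz in their index, which includes the leading class in MRW but not their entire framework. Optimality refers to rates, and the critical values are conservative in their constants.

### 1.1 Previous Literature

Andrews and Shi (2013, 2017) develop the instrument function approach on which MRW build. Bei, Chesher, and Rosen (2026) apply it to support function characterizations of binary panel models, and prove size control and consistency against fixed alternatives. Bugni, Canay, and Shi (2015) and Loh (2026) study critical values for minimum violation statistics. The loss identified here arises in the population moments that enter such statistics.

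Armstrong (2015, 2018), Armstrong and Chan (2016), and Chetverikov (2018) analyze the slow rates that arise when finitely many inequalities are violated on shrinking sets. Proposition 3.1 uses a calculation of their kind. The difference is that here the model is violated on a set that does not shrink, so the slow rate is not intrinsic to the problem.

Several ingredients of the test have precedents. Selections and latent variables are used for identification by Ekeland, Galichon, and Henry (2010), Beresteanu, Molchanov, and Molinari (2011), and Schennach (2014). Covariate-dependent separating functions appear in Botosaru, Loh, and Muris (2024), and Ji, Lei, and Spector (2023) estimate covariate-dependent dual variables to bound causal effects. Kaido and Molinari (2024) conduct inference using a nonparametric first stage. Li and Henry (2022) and Kaido and Zhang (2025) obtain finite sample validity in incomplete models by other methods. Fourier instruments go back to Bierens (1982), and simultaneous bounds on residual sums are used by Davies and Kovac (2001). To our knowledge, this literature contains neither the rate loss nor the optimality results below.

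Our lower bound adapts the moment matching method of Lepski, Nemirovski, and Spokoiny (1999) and Juditsky and Nemirovski (2002). The polynomial patches in Lemma B.4 are in the spirit of Yomdin (1987) and Arias-Castro, Donoho, and Huo (2006).

### 1.2 Roadmap

Section 2 describes the models and the test. Section 3 states the assumptions and results, and compares the test with earlier methods. Section 4 works out two examples, and Section 5 concludes. Appendix A proves the main results using lemmas collected in Appendix B.

## 2 Overview and Examples

Let $W_i\sim P$, and let $X_i\in[0,1]^d$ be a subvector of $W_i$. For each $\theta\in\Theta$, the model specifies a compact convex set $R_\theta(w)\subset\mathbb R^k$ of possible residuals. Define

$$m(w,\theta,\tau):=\min_{z\in R_\theta(w)}\tau^\top z,\qquad \mu_P(x,\theta,\tau):=E_P[m(W_i,\theta,\tau)\mid X_i=x],$$

where the expectation uses a regular conditional distribution. The null hypothesis is $P\in\mathcal P_0$, the set of all $P$ for which some $\theta\in\Theta$ satisfies

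$$\mu_P(X_i,\theta,\tau)\le 0\quad\text{a.s., for all }\tau\in\mathbb R^k. \tag{2.1}$$

We measure the violation at $x$ by

$$D_P(x,\theta):=\max_{|\tau|\le1}\mu_P(x,\theta,\tau),$$

where $|\cdot|$ is the Euclidean norm. This is the distance from the origin to the conditional Aumann expectation of $R_\theta(W_i)$.

**Example 1.** *In Beresteanu, Molchanov, and Molinari (2011), the conditional mean of an observed vector $h(W_i)$ must equal that of some selection of a random set $Q_\theta(W_i,\varepsilon_i)$. Take $R_\theta(w)$ to be $h(w)$ minus the convexified Aumann expectation of $Q_\theta$ given $W_i=w$. This is Example 1 in MRW.*

**Example 2.** *Let $W_i=(Y_i,X_i)$ with $Y_i\in\{1,\dots,k\}$. The model requires the vector $p(x)$ of conditional outcome probabilities to lie in a compact convex subset $K_\theta(x)$ of the simplex. With $e_y$ the $y$th unit vector, take $R_\theta(w)=(e_y-K_\theta(x))/\sqrt2$. Then $D_P(x,\theta)=\operatorname{dist}(p(x),K_\theta(x))/\sqrt2$. In a fixed effects model, $K_\theta(x)$ is the closed convex hull of the probability vectors generated by all values of the effect.*

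**Example 3.** *Suppose $R_\theta(w)$ lies in the unit ball and (2.1) is imposed only on a closed convex cone $\mathcal T$. Since $\mu_P$ is 1-Lipschitz in $\tau$, this is equivalent to imposing it on all of $\mathbb R^k$ for $m(w,\theta,\tau)-\operatorname{dist}(\tau,\mathcal T)$, which has the same support function form. Taking $\mathcal T$ to be the positive orthant covers finite systems of bounded inequalities. Bounded moments that are concave and Lipschitz on a compact convex set $\mathcal T'$ are also covered. Let $\mathcal T$ be the cone generated by $\{1\}\times\mathcal T'$, and let $R_\theta(w)$ be the closed convex hull of the coefficients of the supporting affine functions with bounded slope.*

To see where power can be lost, fix an instrument $g\ge0$. By the minimax theorem,

$$\max_{|\tau|\le1}\sum_{i=1}^n m(W_i,\theta,\tau)g(X_i)=\min_{\psi_i\in R_\theta(W_i)}\Big|\sum_{i=1}^n g(X_i)\psi_i\Big|.$$

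The usual statistic maximizes this expression over $g$. It therefore lets the model answer each instrument with a different selection $(\psi_1,\dots,\psi_n)$. Under the null, however, one selection has conditional mean zero and works for every instrument. The joint selection test imposes this requirement.

**Step 1:** Using only $X_1,\dots,X_n$, choose finitely many instruments $a_j=(a_{1j},\dots,a_{nj})\in\mathbb C^n$ of unit length, and weights $\omega_j>0$ with $\sum_j\omega_j\le1$. For a level $\alpha\in(0,1)$, set $c_j:=\sqrt{2\log(2/(\alpha\omega_j))}$.

**Step 2:** Define

$$S_n(\theta):=\min_{\psi_i\in R_\theta(W_i)}\ \max_j\ \frac1{c_j}\Big|\sum_{i=1}^n a_{ij}\psi_i\Big|. \tag{2.2}$$

**Step 3:** Reject, writing $\phi_n=1$, if $S_n(\theta)>1$ for every $\theta\in\Theta$.

A second application of the minimax theorem gives

$$S_n(\theta)=\max\Big\{\sum_{i=1}^n m\Big(W_i,\theta,\operatorname{Re}\sum_j a_{ij}v_j\Big):\ v_j\in\mathbb C^k,\ \sum_j c_j|v_j|\le1\Big\}. \tag{2.3}$$

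Thus the test searches over *direction fields* $x\mapsto\tau(x)$, which can follow a rotating boundary. The search is a concave maximization, and the field is never estimated in a first stage.

## 3 Methodology

This section states the assumptions, specifies the instruments, and presents the results on size and power.

### 3.1 Main Assumptions

**Assumption 3.1.** *(i) $W_1,\dots,W_n$ are i.i.d. (ii) The sample space and $\Theta$ are Borel subsets of Euclidean spaces, and $m$ is Borel measurable. (iii) Each $R_\theta(w)$ is a nonempty compact convex subset of the unit ball.*

Any known bound on the sets can be normalized to one. Size control requires nothing further. For power, we limit the complexity of the parameter space.

**Assumption 3.2.** *There are constants $A,V\ge1$ such that, for every probability measure $Q$ and every $\epsilon\in(0,1)$, the set $\Theta$ is covered by at most $(A/\epsilon)^V$ balls of radius $\epsilon$ in the semimetric*

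$$d_Q(\theta,\theta'):=\Big(\int\max_{|\tau|\le1}|m(w,\theta,\tau)-m(w,\theta',\tau)|^2\,dQ(w)\Big)^{1/2}.$$

The last assumption concerns the alternatives in Theorem 3.2. Fix an o-minimal structure on the real field (van den Dries, 1998). This is a collection of subsets of Euclidean spaces that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. We call a set *tame* if it belongs to the collection, and a function tame if its graph does. The structure can be chosen to contain the exponential function and the normal distribution function (Wilkie, 1996; Speissegger, 1999). Compositions, indicators of inequalities, and suprema over finite dimensional variables preserve tameness.

**Assumption 3.3.** *Under $P_n$, the covariate has a Lebesgue density bounded by a constant $\bar f$. There are a tame function $F$, vectors $\gamma_n$ of fixed dimension, numbers $\delta_n\in(0,1]$, and a Lebesgue integrable $b:[0,1]^d\to\mathbb R^k$ such that, for $P_n$-almost every $x$,*

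$$\mu_{P_n}(x,\theta,\tau)=F(x,\theta,\tau,\gamma_n)+\delta_n\tau^\top b(x)\qquad\text{for all }\theta\in\Theta,\ |\tau|=1. \tag{3.1}$$

In Example 2 with tame $K_\theta(x)$, this allows any sequence within a tame family of outcome probabilities, plus a local perturbation in an arbitrary measurable direction.

### 3.2 The Testing Procedure and Size Control

We use two collections of instruments, each of total weight at most $1/2$.

*Fourier instruments.* Let $J$ be the smallest power of two with $J\ge2n^{1/d}$. For $j\in\mathbb Z^d$ with $\max_l|j_l|\le J$, set

$$a_{ij}=n^{-1/2}\exp(\mathrm i\pi j^\top X_i),\qquad \omega_j=\frac12\prod_{l=1}^d\frac{1}{3(1+|j_l|)^2}.$$

These are included in all power results.

*Polynomial instruments.* Let $\mathcal B_\ell$ consist of the sets defined by at most $\ell$ weak polynomial inequalities of degree at most $\ell$. For each subset of the sample picked out by some $B\in\mathcal B_\ell$, take an orthonormal basis of

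$$\{(1_B(X_i)U(X_i))_{i\le n}:\ U\text{ a polynomial of degree at most }\ell\}.$$

Divide the weight $2^{-\ell-1}$ equally among all the resulting vectors. Do this for $\ell\le\ell_n$, where $\ell_n\to\infty$ arbitrarily slowly. These instruments are needed only in Theorem 3.2(ii), and including them does not affect any other result.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. For every $n$, every choice of instruments in Step 1, and every $(\theta,P)$ satisfying (2.1), $\Pr_P(S_n(\theta)>1)\le\alpha$. Consequently,*

$$\sup_{P\in\mathcal P_0}\Pr\nolimits_P(\phi_n=1)\le\alpha.$$

**Remark 3.1.** *The thresholds $c_j$ do not depend on $\theta$, the dimension $k$, or the model. The set $\{\theta:S_n(\theta)\le1\}$ covers each point of the identified set with probability at least $1-\alpha$.*

### 3.3 Power Results

Call a sequence of tests *valid* if the limit superior of its maximal rejection probability over $\mathcal P_0$ is at most $\alpha$. For a sequence of alternatives, write

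$$D_n:=D_{P_n},\qquad \rho_n^2:=\inf_{\theta\in\Theta}E_{P_n}[D_n(X_i,\theta)^2].$$

**Theorem 3.2.** *Suppose Assumptions 3.1, 3.2 and 3.3 hold.*

*(i) Suppose that, for some $\eta>0$ and all $n$,*

$$\inf_{\theta\in\Theta}P_n\big(D_n(X_i,\theta)\ge\eta\delta_n\big)\ge\eta. \tag{3.2}$$

*Then $\Pr_{P_n}(\phi_n=0)\le C/(\sqrt n\,\delta_n)$, where $C$ does not depend on $n$, $\gamma_n$ or $\delta_n$.*

*(ii) Suppose the polynomial instruments are included, $b=0$, and the covariate densities are uniformly bounded away from zero on $[0,1]^d$. If $\rho_n^2\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$ and all large $n$, then $\Pr_{P_n}(\phi_n=1)\to1$.*

*(iii) In Example 2, suppose the conditional outcome probabilities under $P_n$ are uniformly bounded away from zero. If $n\rho_n^2\to0$, then every valid sequence of tests has limiting power at most $\alpha$ against $P_n$.*

Condition (3.2) reverses the quantifiers in Assumption 3.4(iii) of MRW. They require one direction that is violated at many covariate values. Here it suffices that, at many covariate values, some direction is violated.

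Part (ii) also allows violations that concentrate near points, curves or other thin sets. By part (iii), its exponent cannot be improved even by a test designed for the particular sequence $P_n$. When a single parameter value is tested, the root-$n$ alternatives can be classified exactly.

**Corollary 3.1.** *Consider Example 2 under Assumption 3.1, with $\Theta=\{\theta\}$ and a fixed bounded covariate density. Let $p_n=p_0+\delta_nb$, where $\delta_n\downarrow0$, $b$ is bounded and measurable, and $p_0(x)\in K_\theta(x)$ has coordinates bounded away from zero. Suppose the normal cones*

$$N(x):=\{\tau:\tau^\top(q-p_0(x))\le0\text{ for all }q\in K_\theta(x)\}$$

*have a tame graph. If, with positive probability, $\tau^\top b(X_i)>0$ for some $\tau\in N(X_i)$, then the power of $\phi_n$ tends to one whenever $\sqrt n\delta_n\to\infty$. Otherwise, every valid sequence of tests has limiting power at most $\alpha$ whenever $\delta_n=O(n^{-1/2})$.*

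The normal cones are tame if $K_\theta$ and $p_0$ are tame. They are also tame if $K_\theta$ is tame and $p_0(x)$ is *any* measurable point of its relative interior. In that case $N(x)$ consists of the moment equalities implied by the model, which the test exploits without their having been derived.

We next drop tameness and the density condition. Let $\|\cdot\|_{C^s}$ be the Hölder norm of order $s$ for functions on $\mathbb R^d$ with period two in each coordinate. Fix $s>0$, $\kappa\in[1,2]$, $L\ge2$, $r\in(0,1/4]$ and $\eta\in(0,(2r)^d]$.

Let $\mathcal P_1(\Delta)$ contain the distributions $P$ with the following property. For each $\theta$, there are $x_\theta\in[0,1]^d$ and a field $u_\theta$ with $\|u_\theta\|_{C^s}\le L$ such that $P(|X_i-x_\theta|_\infty\le r)\ge\eta$ and

$$\mu_P(x,\theta,u_\theta(x)+z)\ge\Delta-L|z|^\kappa\qquad\text{for all }|z|\le1, \tag{3.3}$$

for $P$-almost every $x$ with $|x-x_\theta|_\infty\le2r$.

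For $\kappa=1$, condition (3.3) says only that $\mu_P(x,\theta,u_\theta(x))\ge\Delta$. A larger $\kappa$ makes errors in the direction less costly, and $\kappa=2$ corresponds to strongly convex sets. The conditional moments themselves need not be continuous in $x$. With $\beta$ from (1.1), define

$$\Delta_n^*:=\begin{cases}n^{-1/2},&s>d/2,\\ n^{-1/2}(\log n)^{3/2},&s=d/2,\\ (\log n/n)^{\beta},&s<d/2.\end{cases}$$

**Theorem 3.3.** *(i) Suppose Assumptions 3.1 and 3.2 hold. If $\Delta_n/\Delta_n^*\to\infty$, then*

$$\sup_{P\in\mathcal P_1(\Delta_n)}\Pr\nolimits_P(\phi_n=0)\to0.$$

*(ii) For every $\varepsilon>0$, there is a model satisfying these assumptions, with $k=d+2$ and a single parameter value, in which every valid sequence of tests $\tilde\phi_n$ satisfies*

$$\limsup_{n\to\infty}\ \inf_{P\in\mathcal P_1(n^{-\beta-\varepsilon})}E_P[\tilde\phi_n]\le\alpha.$$

*If $s\ge d/2$, then $n^{-\beta-\varepsilon}$ can be replaced by any positive sequence that is $o(n^{-1/2})$.*

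Root-$n$ detection is therefore possible above smoothness $d/2$ and is, in general, impossible below it. The threshold does not depend on curvature.

### 3.4 Discussion of the Assumptions

Assumption 3.2 holds if $\Theta$ is bounded and $R_\theta(w)$ is uniformly Hölder in $\theta$ for the Hausdorff distance. It also holds whenever $m$ is tame, even if $\Theta$ is unbounded and $m$ is discontinuous in $\theta$. In that case the functions $(w,\tau)\mapsto m(w,\theta,\tau)$ form a VC subgraph class (van den Dries, 1998, Chapter 5). They therefore have polynomial covering numbers in $L_1$ of the product of $Q$ and the uniform law on the unit ball. A difference $f$ of two such functions is 2-Lipschitz in $\tau$, so $\max_\tau|f|^{k+1}\le C\int|f|\,d\tau$, and the assumption follows.

No assumption restricts how the moments grow away from the identified set. In particular, $\gamma_n$ may drift toward a point of weak identification. Tameness allows kinks and jumps. Its role is to ensure, through Lemma B.3, that a violated direction can be chosen smoothly on most of the violation set, with bounds that hold for all parameter values.

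### 3.5 Power Comparisons with Previous Methods

The next result considers a conditional mean close to a flat face of the predicted set, where the face rotates with $x$.

**Proposition 3.1.** *Fix $\theta$, and suppose Assumption 3.1 holds with $R_\theta(w)=h(w)-K(x)$ contained in a linear subspace $\mathbb V$. Suppose there are $c>0$, points $q(x)$, and unit vectors $\nu(x)\in\mathbb V$ such that:*

*(a) $q(x)+z\in K(x)$ whenever $z\in\mathbb V$, $z\perp\nu(x)$ and $|z|\le c$;*

*(b) $|\nu(x)\pm\nu(x')|\ge c|x-x'|$ for both signs and all $x,x'$;*

*(c) the covariate density is at most $1/c$, and $\operatorname{Var}_P(\tau^\top h(W_i)\mid X_i)\ge c$ for all unit $\tau\in\mathbb V$.*

*If $|E_P[h(W_i)\mid X_i]-q(X_i)|\le\delta$ a.s., then for every $|\tau|\le1$ and every bounded measurable $g\ge0$, the variable $Z=m(W_i,\theta,\tau)g(X_i)$ satisfies*

$$E_P[Z]\le C\delta^{1+d}\|g\|_\infty\qquad\text{and}\qquad E_P[Z]\le C\delta^{1+d/2}\operatorname{sd}_P(Z), \tag{3.4}$$

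*where $C$ depends only on $c$ and $d$.*

To translate (3.4) into power, let $t_n(\tau,g)$ be $\sqrt n$ times a weighted sample moment at $\theta$. Let $h_n(\tau,g)$ be the same expression with the sample mean replaced by its expectation. The process $t_n-[h_n]_+$ has nonpositive recentering, as it would under the null. Consider any critical value $\hat c_n$ that is valid for this process:

$$\Pr\Big(\sup_{\tau,g}\{t_n-[h_n]_+\}>\hat c_n\Big)\le\alpha+o(1). \tag{3.5}$$

Least favorable critical values have this property when they are valid for the centered process, and moment selection is designed to preserve it. If $\sup[h_n]_+\to0$ in probability, then (3.5) implies that $\sup t_n$ exceeds $\hat c_n$ plus a fixed positive uniformity factor with limiting probability at most $\alpha$. The associated by-product specification test then has no nontrivial power.

By (3.4), this happens when $\delta_n=o(n^{-1/(2+2d)})$ for bounded instruments and weights bounded away from zero. It happens when $\delta_n=o(n^{-1/(2+d)})$ for arbitrary nonnegative instruments weighted by their standard deviations.

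The split-sample test of MRW is affected in the same way. The proof of their Theorem 3.3 uses their bound on the conditional moments only to bound the unconditional ones. Under their remaining assumptions, their test therefore has limiting power at most $\alpha$ when $\delta_n=o(q_n^{-1/(2+2d)})$.

### 3.6 Computational Details

There are at most $9^dn$ Fourier instruments. The program (2.3) is concave, and a supergradient is obtained from one linear minimization over each $R_\theta(W_i)$. Every feasible point gives a lower bound on $S_n(\theta)$, so stopping this inner problem early cannot inflate size. By comparison, the recentered bootstrap statistic in MRW requires maximizing a difference of concave functions. As in their procedure, the search over $\theta$ must be global and is performed once.

For fixed $\ell$, the number of polynomial instruments is polynomial in $n$, but the degree is large. We regard Theorem 3.2(ii) as a statement about attainable power, and the Fourier version as the one to implement.

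## 4 Analytical Examples

### 4.1 Fixed Effects Logit with an Omitted Time Effect

Let $X_i$ be uniform on $[0,1]$, and consider the model

$$Y_{i1}=1\{A_i+\varepsilon_{i1}>0\},\qquad Y_{i2}=1\{A_i+\theta X_i+\varepsilon_{i2}>0\},\qquad\theta\in[-2,2].$$

The errors are independent standard logistic variables, independent of $(A_i,X_i)$. The law of $A_i$ given $X_i$ is unrestricted. This is Example 2 with four outcomes, as characterized by Bei, Chesher, and Rosen (2026). The set $K_\theta(x)$ lies in the plane of the simplex on which $q_{01}=e^{\theta x}q_{10}$.

Generate the data with $A_i$ uniform on $\{-1,0,1\}$ and independent of $X_i$, and with second period index $A_i+X_i+\delta_n$. Assumptions 3.1–3.3 hold with $b=0$. Since $p_{01}(x)=e^{x+\delta_n}p_{10}(x)$,

$$D_n(x,\theta)\ge c\,|(1-\theta)x+\delta_n|$$

for some $c>0$. The absolute value is at least $\delta_n/2$ on $[0,1/4]$ if $1-\theta\ge-2\delta_n$, and on $[3/4,1]$ otherwise. Hence (3.2) holds.

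Proposition 3.1 applies at $\theta=1$, after scaling by $1/\sqrt2$. Let $\mathbb V$ be the vectors whose coordinates sum to zero, and let $q(x)$ be the outcome probabilities when $\delta_n=0$. The probability vectors at the three values of $A_i$ are linearly independent by a Vandermonde calculation. Thus $q(x)$ is the centroid of a uniformly nondegenerate triangle in $K_1(x)$, which gives (a). The normal $\nu(x)$ is proportional to the projection of $e_{01}-e^xe_{10}$ on $\mathbb V$, which gives (b). Outcome probabilities are bounded away from zero, which gives (c). Finally, $|p(x)-q(x)|=O(\delta_n)$.

| Procedure | Behavior against the time effect $\delta_n$ |
|---|---|
| MRW with $q_n=n^{4/5}$ | No power if $\delta_n=o(n^{-1/5})$ |
| Fixed directions satisfying (3.5), bounded weights | No power if $\delta_n=o(n^{-1/4})$ |
| Fixed directions satisfying (3.5), studentized | No power if $\delta_n=o(n^{-1/3})$ |
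| Joint selection | Power tends to one if $\sqrt n\delta_n\to\infty$ |
| Any valid test | No power if $\delta_n=o(n^{-1/2})$ |

Here "no power" means limiting power at most $\alpha$. A researcher who knows the conditional likelihood can also detect this alternative at the root-$n$ rate. The joint selection test does so from the support function alone.

### 4.2 A Linear Model with Several Covariates

Let $X_i$ be uniform on $[0,1]^d$, and let

$$K_\theta(x)=\{(\theta+x^\top a,a):a\in[-1,1]^d\},\qquad\theta\in[-1,1].$$

This describes a linear identity among quantities measured with error. Let $h(W_i)$ equal $(\delta_nX_{i1},0,\dots,0)$ plus independent random signs, and rescale the residual sets into the unit ball.

Since $D_n(x,\theta)\ge c|\delta_nx_1-\theta|$, condition (3.2) holds and the joint selection test has root-$n$ power. Proposition 3.1 applies at $\theta=0$, with $q=0$ and $\nu(x)$ proportional to $(1,-x)$. Fixed direction tests with bounded weights therefore miss alternatives of order $o(n^{-1/(2+2d)})$. Their exponent tends to zero as $d$ grows, while that of the joint selection test remains $1/2$.

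## 5 Conclusion

A conversion from conditional to unconditional inequalities can preserve the identified set and still lose a power of the sample size. For support function models, the loss comes from allowing a different selection for each instrument. Requiring a common selection gives a test with finite sample validity and optimal exponents, without identification conditions. Open questions include less conservative thresholds, the exact subpolynomial factors in Theorems 3.2(ii) and 3.3, and moments that are unbounded or not concave in their index. We have not studied numerical performance.

## A Proofs of the Main Results

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line and do not depend on $n$ or $\theta$. For a set, $|A|$ is its Lebesgue measure. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. For a field $\tau(\cdot)$, write $m_{\theta,\tau}(w)=m(w,\theta,\tau(x))$. The function $m$ is positively homogeneous and 1-Lipschitz in $\tau$, so

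$$\|m_{\theta,\tau}-m_{\theta',\tau'}\|_{L_2(Q)}\le\|\tau\|_\infty d_Q(\theta,\theta')+\|\tau-\tau'\|_{L_2(Q)}. \tag{A.1}$$

All classes below are jointly Borel measurable in the observation and an index from a Borel subset of a Polish space. This suffices for the following maximal inequalities.

*Maximal inequalities.* If the class $\mathcal F$ is bounded by $M$, Theorem 2.14.1 of van der Vaart and Wellner (1996) gives

$$E\sup_{\mathcal F}|\mathbb G_nf|\le CM\sup_Q\int_0^1\sqrt{1+\log N(\epsilon M,\mathcal F,L_2(Q))}\,d\epsilon. \tag{A.2}$$

Suppose also that these covering numbers are bounded by a fixed polynomial in $1/\epsilon$, and that $\sup_{\mathcal F}Pf^2\le\sigma^2\le M^2$ with $n\sigma^2\ge\log n$. Then Proposition 2.1 of Giné and Guillou (2001) gives

$$E\sup_{\mathcal F}|\mathbb G_nf|\le C\sigma\sqrt{\log n}. \tag{A.3}$$

*Tame families.* A family indexed by a finite dimensional parameter is tame if it is tame jointly in the parameter and its argument. We use three facts from van den Dries (1998, Chapters 3, 6 and 7):

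- The number of connected components is uniformly bounded over a tame family of sets.
- A tame family of nonempty sets has a tame selection.
- For each $q$, a tame function on a subset of $\mathbb R^d$ is defined and $C^q$ in a neighborhood of almost every point of its domain.

*Fourier approximation.* For a real trigonometric polynomial $\tau(x)=\sum_j\hat\tau_je^{\mathrm i\pi j^\top x}$, put $\|\tau\|_*=\sum_jc_j|\hat\tau_j|$. Degree will mean $\max_l|j_l|$. If $\tau$ has degree at most $J$, taking $v_j$ proportional to $\hat\tau_j$ in (2.3) gives

$$\sqrt n\,\mathbb P_nm_{\theta,\tau}\le S_n(\theta)\|\tau\|_*. \tag{A.4}$$

Since $c_j\asymp\sqrt{\log(e+|j|)}$, we have $c_{j+j'}\le Cc_jc_{j'}$. Hence $\|\chi\tau\|_*\le C\|\chi\|_*\|\tau\|_*$ for scalar $\chi$.

For $f\in C^s$ and $H$ a power of two, there is a real trigonometric polynomial $f^H$ of degree at most $H$ with

$$\|f-f^H\|_\infty\le CH^{-s}\|f\|_{C^s},\qquad \|f^H\|_*\le C\|f\|_{C^s}\sum_{l=0}^{\log_2H}\sqrt{l+1}\,2^{l(d/2-s)}. \tag{A.5}$$

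The first bound is Jackson's theorem. The second follows by Bernstein's classical argument. The difference $f^{2^l}-f^{2^{l-1}}$ has supremum norm at most $C2^{-ls}\|f\|_{C^s}$ and at most $C2^{ld}$ frequencies. Apply the Cauchy–Schwarz inequality and Parseval's identity to each difference, and sum over $l$.

### A.2 Proofs

*Proof of Theorem 3.1.* Let $\psi$ be the selection from Lemma B.1. Given $X_1,\dots,X_n$, the vectors $a_{ij}\psi(W_i)$ are independent across $i$, have mean zero, and have norms at most $|a_{ij}|$. Theorem 3.5 of Pinelis (1994) states that a sum of martingale differences in a Hilbert space, whose squared essential bounds sum to at most one, exceeds $t$ in norm with probability at most $2e^{-t^2/2}$. Using $\psi(W_i)$ in (2.2),

$$\Pr\nolimits_P(S_n(\theta)>1\mid X_1,\dots,X_n)\le\sum_j2e^{-c_j^2/2}=\alpha\sum_j\omega_j\le\alpha.\qquad\blacksquare$$

*Proof of Theorem 3.2.* **Part (i).** Fix a small $\epsilon>0$ and a polynomial map $\tilde b$ with $\int|b-\tilde b|\le\epsilon$. Define

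$$A:=\{x\in[0,1]^d:F(x,\theta,\tau,\gamma_n)+\delta_n\tau^\top\tilde b(x)>\eta\delta_n/2\text{ for some }|\tau|=1\}.$$

These sets belong to a tame family indexed by $(\theta,\gamma_n,\delta_n)$. Select such a direction $u(x)$, tamely in $x$ and the index. By (3.2) and Markov's inequality,

$$P_n(X_i\in A)\ge\eta-P_n(|b-\tilde b|(X_i)\ge\eta/2)\ge\eta-2\bar f\epsilon/\eta.$$

Apply Lemma B.3 with $q=d$ to obtain $E\subset A$ and a radius $r_0$. Let $\chi$ be the convolution of $1_E$ with a fixed smooth probability density supported in $[-r_0/2,r_0/2]^d$. Then

$$0\le\chi\le1_A,\qquad \int(1_A-\chi)=|A|-|E|\le\epsilon.$$

The support of $\chi$ is a compact subset of the open set on which $u$ has bounded derivatives through order $d$. Hence $\tau_\theta:=\chi u$, extended by zero and then periodically, satisfies $\|\tau_\theta\|_{C^d}\le C$ uniformly in the index. By homogeneity and (3.1),

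$$P_nm_{\theta,\tau_\theta}=E_{P_n}[\chi(X_i)\mu_{P_n}(X_i,\theta,u(X_i))]\ge\delta_n\Big[\frac\eta2\Big(\eta-\frac{2\bar f\epsilon}\eta-\bar f\epsilon\Big)-\bar f\epsilon\Big].$$

For small enough $\epsilon$, this is at least $\eta^2\delta_n/4$. Lemma B.2(i) with $s=d$ gives the claim.

**Part (ii).** We may assume $\varepsilon<1$ and that $n$ is large.

*Step 1: a polynomial field for each $\theta$.* Since $D_n\le1$,

$$E_{P_n}[D_n(X_i,\theta)^2]\le\frac4n+\sum_\Delta4\Delta^2P_n(D_n(X_i,\theta)>\Delta),$$

where $\Delta$ ranges over the powers of two in $[n^{-1/2},1]$. For one such $\Delta$, the set

$$A:=\{x\in[0,1]^d:F(x,\theta,\tau,\gamma_n)>\Delta\text{ for some }|\tau|=1\}$$

therefore satisfies $\Delta^2|A|\ge cn^{-1+\varepsilon}/\log n$. In particular $|A|\ge1/n$. Select a corresponding direction $u(x)$, tamely in $(x,\theta,\gamma_n,\Delta)$.

Apply Lemma B.4 with exponent $\varepsilon/4$. It gives an $\ell$ independent of $(n,\theta)$, a set $B\in\mathcal B_\ell$ contained in $A$, and a polynomial map $\tau$ of degree at most $\ell$ with $|\tau-u|\le1/n$ on $B$. Writing $p_B=P_n(X_i\in B)$ and using the lower bound on the density,

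$$np_B\Delta^2\ge n^{\varepsilon/2},\qquad P_nm_{\theta,1_B\tau}\ge p_B\Delta/2,\qquad |\tau|\le2\text{ on }B. \tag{A.6}$$

*Step 2: a uniform deviation bound.* Consider all functions $1_B$ and $m_{\theta,1_B\tau}$, where $\theta\in\Theta$, $B\in\mathcal B_\ell$, and $\tau$ has degree at most $\ell$ and is bounded by two on $B$. The functions $1_B$ and the coordinates of $1_B\tau$ form bounded VC subgraph classes. By (A.1) and Assumption 3.2, the whole class has polynomial covering numbers. Each member has second moment at most $4p_B$.

Apply (A.3) and Markov's inequality on each of the $O(\log n)$ dyadic ranges of $p_B$. With probability tending to one,

$$n|(\mathbb P_n-P_n)f|\le n^{\varepsilon/8}\sqrt{np_B}$$

simultaneously for all members $f$ with $np_B\ge n^{\varepsilon/2}$.

*Step 3: rejection.* On this event, for every $\theta$ the pair $(B,\tau)$ in (A.6) satisfies

$$n\mathbb P_nm_{\theta,1_B\tau}\ge\tfrac14n^{\varepsilon/4}\sqrt{np_B},\qquad\sum_i1_B(X_i)|\tau(X_i)|^2\le8np_B.$$

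Expand $1_B(X_i)\tau(X_i)=\sum_ja_{ij}v_j$ in the orthonormal basis attached to $B$. This basis has a bounded number of elements, and $\sum_j|v_j|^2\le8np_B$. By Sauer's lemma there are polynomially many instruments of order $\ell$, so their thresholds are at most $C\sqrt{\log n}$. Thus $\sum_jc_j|v_j|\le C\sqrt{np_B\log n}$. By (2.3), $S_n(\theta)\ge cn^{\varepsilon/4}/\sqrt{\log n}>1$ for every $\theta$.

**Part (iii).** Choose $\theta_n$ with $nE_{P_n}[D_n(X_i,\theta_n)^2]\to0$. Let $Q_n$ have the same covariate law as $P_n$, with outcome probabilities given by the Euclidean projection of $p_n(x)$ on $K_{\theta_n}(x)$. Then $Q_n\in\mathcal P_0$ and

$$\chi^2(Q_n\|P_n)\le CE_{P_n}[D_n(X_i,\theta_n)^2]=o(1/n).$$

The chi-squared divergence between the $n$-fold products is $(1+o(1/n))^n-1\to0$. Their total variation distance therefore tends to zero. $\blacksquare$

*Proof of Corollary 3.1.* Let $F(x,\tau)=0$ for $\tau\in N(x)$, and $F(x,\tau)=-1$ otherwise. Then $F$ is tame, and for unit $\tau$,

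$$\mu_{P_n}(x,\theta,\tau)\ge F(x,\tau)+\delta_n\tau^\top b(x)/\sqrt2.$$

In the first case there is an $\eta>0$ such that, with probability at least $\eta$, the right side is at least $\eta\delta_n$ for some unit $\tau$. The proof of Theorem 3.2(i) uses only these two properties, so it applies.

In the second case, $b(x)$ lies almost surely in the polar of $N(x)$, which is the tangent cone of $K_\theta(x)$ at $p_0(x)$. Hence $D_n(x,\theta)/\delta_n\to0$. This ratio is bounded by $|b(x)|$, so dominated convergence gives $\rho_n=o(\delta_n)$. The proof of Theorem 3.2(iii), which does not use tameness, completes the argument. $\blacksquare$

*Proof of Theorem 3.3.* **Part (i).** Let $\chi_\theta$ be a translate of a fixed smooth periodic function with values in $[0,1]$. Choose it so that, on $[0,1]^d$, it equals one for $|x-x_\theta|_\infty\le r$ and vanishes for $|x-x_\theta|_\infty\ge2r$.

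If $s>d/2$, the field $\tau_\theta=\chi_\theta u_\theta$ has bounded $C^s$ norm and $Pm_{\theta,\tau_\theta}\ge\eta\Delta_n$. Apply Lemma B.2(i).

If $s\le d/2$, choose a power of two $H\le J/2$ with $H\asymp(n/\log n)^{1/(2(\kappa-1)s+d)}$. Then $H^{-\kappa s}\le C\Delta_n^*$. By (3.3) and (A.5), for large $n$,

$$Pm_{\theta,\chi_\theta u_\theta^H}\ge\eta(\Delta_n-CH^{-\kappa s})\ge\eta\Delta_n/2.$$

Set $\tau_\theta=\chi_\theta^{J/2}u_\theta^H$. This field is uniformly bounded and has degree at most $J$. Applying (A.5) to $\chi_\theta$ with smoothness $d$ gives $\|\chi_\theta-\chi_\theta^{J/2}\|_\infty\le C/n$ and $\|\chi_\theta^{J/2}\|_*\le C$. Consequently,

$$Pm_{\theta,\tau_\theta}\ge\frac{\eta\Delta_n}2-\frac Cn,\qquad\|\tau_\theta\|_*\le C\sum_{l=0}^{\log_2H}\sqrt{l+1}\,2^{l(d/2-s)}\le C\sqrt n\Delta_n^*.$$

Since $\sqrt n\Delta_n^*\ge\sqrt{\log n}$, Lemma B.2(ii) applies with $t\to\infty$.

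**Part (ii).** *Step 1: the model.* Choose an irrational $p$ with $1<p<\kappa/(\kappa-1)$, where the upper limit is infinite if $\kappa=1$. Index coordinates by $0,\dots,d+1$, and let

$$K=\Big\{z\in[-1,1]^{d+2}:z_0\ge\sum_{l=1}^{d+1}|z_l|^p\Big\},\qquad R(w)=\lambda(K-y),\quad y\in\{-1,1\}^{d+2}.$$

Here $\lambda>0$ is small enough that $R(w)$ lies in the unit ball. We consider distributions with $X_i$ uniform and with the coordinates of $Y_i$ conditionally independent, with mean vector $f(X_i)$. The null holds if $f(x)\in K$ for all $x$.

Suppose instead that, at a given $x$, we have $f_l\in[0,1]$ for $l\ge1$ and $f_0=\sum_{l\ge1}f_l^p-G$, where $G\in(0,1]$. Put

$$u=(1,-pf_1^{p-1},\dots,-pf_{d+1}^{p-1}),\qquad f^*=f+Ge_0,\qquad\bar p=\max(p,2).$$

On $[-1,1]$, the function $|t|^p$ exceeds its tangent at $t'$ by at least $c|t-t'|^{\bar p}$. For $q\in K$, it follows that

$$u^\top(q-f^*)\ge\Big(q_0-\sum_{l\ge1}|q_l|^p\Big)+c\sum_{l\ge1}|q_l-f_l|^{\bar p}\ge c|q-f^*|^{\bar p}.$$

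The last step uses that the term in parentheses lies in $[0,1]$, and that $|q-f^*|$ is at most this term plus $C\sum_{l\ge1}|q_l-f_l|$.

Now $\bar p/(\bar p-1)\ge\kappa$ and $1-|z|\ge(1-|z|^2)/2$. By Young's inequality, for $|z|\le1$,

$$(u+z)^\top(q-f)\ge G(1-|z|)+c|q-f^*|^{\bar p}-|z||q-f^*|\ge G/2-C|z|^\kappa.$$

Taking $\lambda\le1/C$ gives

$$\mu_P(x,\theta,u+z)\ge\lambda G/2-|z|^\kappa. \tag{A.7}$$

In particular, $f\equiv-(2\Delta_n/\lambda)e_0$ gives a member of $\mathcal P_1(\Delta_n)$ for small $\Delta_n$. Its chi-squared divergence from the null $f\equiv0$ is $O(\Delta_n^2)$. This proves the claim for $s\ge d/2$. From now on assume $s<d/2$.

*Step 2: matching moments.* Fix an integer $M$. Because $p$ is irrational, the functions $\xi^{i+pj}$ with integers $i,j\ge0$ and $i+j\le M$ are linearly independent on $[0,1]$. Their Gram matrix is invertible. For each $\upsilon\ge0$ there is therefore a unique $g_\upsilon$ in their span with

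$$\int_0^1\xi^{i+pj}g_\upsilon(\xi)\,d\xi=\int_0^1\xi^i(\xi^p-\upsilon)^j\,d\xi,\qquad i+j\le M.$$

Its coefficients are continuous in $\upsilon$, and $g_0\equiv1$. Fix $\upsilon\in(0,1)$ so small that $g_\upsilon$ is positive. It is then a probability density.

Define two laws for a pair $(\xi,\zeta)$. Under $\Lambda_0$, $\xi$ has density $g_\upsilon$ and $\zeta=\xi^p$. Under $\Lambda_1$, $\xi$ is uniform and $\zeta=\xi^p-\upsilon$. The two laws have the same mixed moments through total degree $M$.

*Step 3: random mean functions.* Let $\varphi(x)=\prod_l\exp(-1/(x_l(1-x_l)))$ on $(0,1)^d$, and zero elsewhere. Every positive power of $\varphi$ is smooth.

For $h$ the reciprocal of an integer, partition the torus $\mathbb R^d/(2\mathbb Z)^d$ into cubes of side $h$ in $d+1$ ways. The $l$th grid is shifted by $lh/(d+1)$ in every coordinate. For each cube $I$, let $\varphi_I$ be $\varphi$ rescaled to $I$. Each coordinate of $x$ is at distance less than $h/(2d+2)$ from the boundaries of at most one grid. Some grid is thus not close in any coordinate, so $c\le\sum_I\varphi_I(x)^p\le d+1$ for all $x$.

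Draw independent pairs $(\xi_I,\zeta_I)$, and set

$$f_l=\sigma\sum_{I\in\text{grid }l}\xi_I\varphi_I\quad(l\ge1),\qquad f_0=\sigma^p\sum_I\zeta_I\varphi_I^p,\qquad\sigma^{p-1}=c_0h^s.$$

Under $\Lambda_0$, we have $f_0=\sum_{l\ge1}f_l^p$, so the null holds for small $h$. Under $\Lambda_1$, Step 1 applies with $G(x)=\upsilon\sigma^p\sum_I\varphi_I(x)^p\ge c\sigma^p$. Also $\|f_l^{p-1}\|_{C^s}\le C\sigma^{p-1}h^{-s}$, so $\|u\|_{C^s}\le2$ if $c_0$ is small. By (A.7), every realization under $\Lambda_1$ belongs to $\mathcal P_1(c\sigma^p)$.

Let $a_0=(p-1)/(d(p-1)+2s)$. Take $h=1/\lceil n^a\rceil$ with $a_0<a<1/d$. Then $nh^d\to\infty$ and $nh^d\sigma^2\to0$, both at polynomial rates, while $\sigma^p\asymp n^{-asp/(p-1)}$. As $p\uparrow\kappa/(\kappa-1)$,

$$\frac{a_0sp}{p-1}=\frac{sp}{d(p-1)+2s}\longrightarrow\beta.$$

Choose $p$ and $a$ so that $asp/(p-1)<\beta+\varepsilon$. For any fixed $M$, the alternatives then belong to $\mathcal P_1(n^{-\beta-\varepsilon})$ for large $n$.

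*Step 4: total variation.* Change the law of $(\xi_I,\zeta_I)$ from $\Lambda_0$ to $\Lambda_1$ one cube at a time. For a given change, condition on all covariates and all other pairs. Let $N_I$ be the number of observations in $I$. Relative to $(\xi_I,\zeta_I)=(0,0)$, the likelihood is

$$\prod_{i:X_i\in I}(1+\xi_IU_i)(1+\zeta_IU_i'),\qquad U_i=\sigma\varphi_I(X_i)Y_{il},\qquad U_i'=\frac{\sigma^p\varphi_I(X_i)^pY_{i0}}{1+b_iY_{i0}}.$$

Here $l$ is the grid of $I$, and $b_i$ is the contribution of the other cubes to $f_0(X_i)$. For large $n$, $|b_i|\le1/2$. Under the reference law, the $2N_I$ variables $U_i,U_i'$ are independent, centered and bounded by $2\sigma$.

Expanding the product gives orthogonal terms. Terms of degree at most $M$ cancel between the two mixtures, and the remaining coefficients differ by at most two. When $N_I\le2nh^d$, the squared $L_2$ distance between the mixture likelihoods is therefore at most

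$$4\sum_{j>M}\binom{2N_I}{j}(4\sigma^2)^j\le8(16nh^d\sigma^2)^{M+1}$$

for large $n$. By the Chernoff bound, $\Pr(N_I>2nh^d)\le e^{-nh^d/3}$. There are $O(n)$ cubes, so the total variation distance between the two overall mixtures is at most

$$Cn\big[(16nh^d\sigma^2)^{(M+1)/2}+e^{-nh^d/3}\big].$$

This tends to zero if $M$ is large enough. The average power of any valid test over the alternatives is thus at most $\alpha+o(1)$. $\blacksquare$

*Proof of Proposition 3.1.* The moment depends on $\tau$ only through its projection on $\mathbb V$. By homogeneity, it suffices to consider unit $\tau\in\mathbb V$. By (a),

$$\mu_P(x,\theta,\tau)\le\delta-c\,|\tau-(\tau^\top\nu(x))\nu(x)|.$$

The right side is positive only if $\nu(x)$ is within $\sqrt2\delta/c$ of $\tau$ or $-\tau$. By (b), the set $I$ of such $x$ has diameter at most $2\sqrt2\delta/c^2$. Hence $P(X_i\in I)\le C\delta^d$, and

$$E_P[Z]\le\delta E_P[g(X_i)1_I(X_i)]\le C\min\big\{\delta^{1+d}\|g\|_\infty,\ \delta^{1+d/2}E_P[g(X_i)^2]^{1/2}\big\}.$$

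Finally, $\operatorname{Var}_P(Z)\ge E_P[\operatorname{Var}_P(Z\mid X_i)]\ge cE_P[g(X_i)^2]$ by (c). $\blacksquare$

## B Additional Results

The first lemma is a version of Theorem 2.1 in Beresteanu, Molchanov, and Molinari (2011). We include a proof for completeness.

**Lemma B.1.** *Under Assumption 3.1, if $(\theta,P)$ satisfies (2.1), there is a measurable $\psi$ with $\psi(W_i)\in R_\theta(W_i)$ and $E_P[\psi(W_i)\mid X_i]=0$ a.s.*

*Proof.* The measurable selections form a nonempty, closed, bounded and convex subset of $L_2(P;\mathbb R^k)$, which is therefore weakly compact. Their conditional expectations also form a weakly compact convex set.

If this set excludes zero, separation gives a square integrable field $\tau(\cdot)$ with $E_P[\tau(X_i)^\top\psi(W_i)]>0$ for every selection. Take a measurable selection minimizing $\tau(x)^\top z$ over $R_\theta(w)$. Then $E_P[\mu_P(X_i,\theta,\tau(X_i))]>0$. But by continuity in $\tau$, (2.1) holds almost surely for all $\tau$ simultaneously, which is a contradiction. $\blacksquare$

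The next lemma turns a violated field into a power bound. The field may depend on $\theta$ in an arbitrary way.

**Lemma B.2.** *Suppose Assumptions 3.1 and 3.2 hold, $n\ge2$, and $M\ge1$ is fixed. Then $\Pr_P(\phi_n=0)\le C/t$, with $C$ independent of $(n,P,t)$, under either of the following conditions.*

*(i) For a fixed $s>d/2$, each $\theta$ has a field with $\|\tau_\theta\|_{C^s}\le M$ and $\sqrt nPm_{\theta,\tau_\theta}\ge t$.*

*(ii) Each $\theta$ has a real trigonometric polynomial $\tau_\theta$ of degree at most $J$ with $\|\tau_\theta\|_\infty\le M$ and $\sqrt nPm_{\theta,\tau_\theta}\ge\|\tau_\theta\|_*+t\sqrt{\log n}$.*

*Proof.* (i) Let $\mathcal F=\{m_{\theta,\tau}:\theta\in\Theta,\|\tau\|_{C^s}\le M\}$. A Hölder ball has entropy at most $C\epsilon^{-d/s}$ in the supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Since $d/s<2$, (A.1) and (A.2) give $E\sup_{\mathcal F}|\mathbb G_nf|\le C$.

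By (A.5), $\|\tau_\theta-\tau_\theta^J\|_\infty\le Cn^{-1/2}$ and $\|\tau_\theta^J\|_*\le C$. If $S_n(\theta)\le1$ for some $\theta$, then (A.4) gives $\sqrt n\mathbb P_nm_{\theta,\tau_\theta}\le C$. This forces $\sup_{\mathcal F}|\mathbb G_nf|\ge t-C$, and Markov's inequality finishes the proof.

(ii) Choose a $1/n$-net $\theta_1,\dots,\theta_N$ for $d_P$, with $N\le(An)^V$. Let $\mathcal F=\{m_{\theta,\tau_{\theta_l}}:\theta\in\Theta,\ l\le N\}$. Its covering numbers at radius $\epsilon M$ are at most $N(A/\epsilon)^V$. By (A.2), $E\sup_{\mathcal F}|\mathbb G_nf|\le C\sqrt{\log n}$.

Suppose $S_n(\theta)\le1$, and let $\theta_l$ be within $1/n$ of $\theta$. By (A.1) and (A.4),

$$-\mathbb G_nm_{\theta,\tau_{\theta_l}}\ge t\sqrt{\log n}-M/\sqrt n.$$

Markov's inequality again gives the claim. $\blacksquare$

The remaining lemmas concern a tame family of sets $A_t\subset[0,1]^d$ and maps $u_t:A_t\to\mathbb R^k$ with $|u_t|\le1$.

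**Lemma B.3.** *For every $\epsilon>0$ and integer $q\ge1$, there are $r_0,C>0$ with the following property. For each $t$, there is an open set $G_t\subset A_t$ on which $u_t$ is $C^q$ with derivatives through order $q$ bounded by $C$. Moreover, the set $E_t:=\{x:x+[-r_0,r_0]^d\subset G_t\}$ satisfies $|A_t\setminus E_t|\le\epsilon$.*

*Proof.* Let $G_t^0$ consist of the interior points of $A_t$ near which $u_t$ is $C^q$. This is a tame family of open sets, and $|A_t\setminus G_t^0|=0$.

Suppose $l<q$ and that the derivatives through order $l$ are bounded by $C_l$ on a tame family of open sets $G_t^l\subset G_t^0$. Let $f$ be a coordinate of a derivative of order $l$. On any line parallel to the $j$th axis, the subsets of $G_t^l$ where $\partial_jf>0$ and where $\partial_jf<0$ each have at most $N$ components. The number $N$ does not depend on $t$ or the line. On each component $f$ is monotone, so the integral of $|\partial_jf|$ there is at most $2C_l$. By Fubini's theorem,

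$$\int_{G_t^l}|\partial_jf|\le4NC_l.$$

Let $G_t^{l+1}$ be the subset of $G_t^l$ on which all derivatives of order $l+1$ are less than $C_{l+1}$ in norm. This is again a tame family of open sets. By Markov's inequality, $|G_t^l\setminus G_t^{l+1}|\le\epsilon/(2q)$ if $C_{l+1}\ge C_l$ is large enough. Put $G_t=G_t^q$.

For $j=1,\dots,d$ in turn, replace the current set $G$ by $\{x:x+[-r_0,r_0]e_j\subset G\}$. The final set is $E_t$. Each intermediate family is tame jointly in $(t,r_0)$, so its sections along coordinate lines have at most $N'$ components, with $N'$ independent of both. Each replacement therefore removes volume at most $2N'r_0$. Take $r_0\le\epsilon/(4dN')$. $\blacksquare$

Call a polynomial map $\Phi:\mathbb R^d\to\mathbb R^d$ *triangular* if

$$\Phi_j(z)=\lambda_jz_j+U_j(z_1,\dots,z_{j-1}),\qquad\lambda_j>0.$$

Such a map has a constant Jacobian. Its inverse is polynomial, with degree bounded in terms of $d$ and the degree of $\Phi$.

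**Lemma B.4.** *For every $\epsilon>0$, there are $\ell$ and $n_0$ such that the following holds whenever $n\ge n_0$ and $|A_t|\ge1/n$. There are a triangular map $\Phi$ and a polynomial map $U$, both of degree at most $\ell$, for which $B:=\Phi([0,1]^d)$ satisfies*

$$B\subset A_t,\qquad|B|\ge n^{-\epsilon}|A_t|,\qquad|u_t\circ\Phi-U|\le1/n\ \text{ on }[0,1]^d.$$

*After enlarging $\ell$, we also have $B\in\mathcal B_\ell$, and $U\circ\Phi^{-1}$ is a polynomial map of degree at most $\ell$ within $1/n$ of $u_t$ on $B$.*

*Proof.* We use induction on $d$. Throughout, $n$ is large.

*Step 1: a triangular image of the cube inside $A_t$, with volume at least $n^{-\epsilon/2}|A_t|$.* If $d=1$, the set $A_t$ has a bounded number of components. Take the middle third of a longest one.

For $d>1$, write $x=(x',x_d)$. The section of $A_t$ over $x'$ has at most $N$ components. Let $w(x')$ be their largest length, with $w=0$ for an empty section. When $w(x')>0$, let $f(x')$ be the left endpoint of the leftmost component of that length. Both functions are tame in $(t,x')$, and $\int w\ge|A_t|/N$.

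The region where $w\le1/(2Nn)$ contributes at most $|A_t|/(2N)$ to this integral. Split the remaining values of $w$ into $O(\log n)$ dyadic ranges. This gives a $w_0\in[1/(2Nn),1]$ such that $A':=\{w>w_0\}$ satisfies

$$w_0|A'|\ge c|A_t|/\log n.$$

In particular, $|A'|\ge n^{-2}$. The pairs $(A',f)$ form a tame family indexed by $(t,w_0)$. Apply the lemma in dimension $d-1$, with $n^2$ and $\epsilon/8$ in place of $n$ and $\epsilon$. We obtain $\Phi'$ and $U'$ of bounded degree with

$$\Phi'([0,1]^{d-1})\subset A',\qquad |\Phi'([0,1]^{d-1})|\ge n^{-\epsilon/4}|A'|,\qquad|f\circ\Phi'-U'|\le n^{-2}<w_0/3.$$

Define

$$\Phi(z',z_d)=\big(\Phi'(z'),\ U'(z')+(1+z_d)w_0/3\big).$$

On the unit cube, the last coordinate lies strictly between $f(\Phi'(z'))$ and $f(\Phi'(z'))+w_0$. The image is therefore contained in $A_t$. Its volume is at least $n^{-\epsilon/4}|A'|w_0/3\ge n^{-\epsilon/2}|A_t|$.

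*Step 2: approximation of $u_t$.* Because $\Phi$ has bounded degree, the maps $u_t\circ\Phi$ on $[0,1]^d$ belong to a tame family indexed by $t$ and the coefficients of $\Phi$. Choose an integer $q>2d/\epsilon$. By Lemma B.3, each such map has uniformly bounded derivatives through order $q$ on some cube of fixed side length. On a subcube of side $cn^{-1/q}$, it is within $1/n$ of its Taylor polynomial of degree $q-1$.

Compose both $\Phi$ and this polynomial with the affine rescaling of $[0,1]^d$ onto the subcube. The new $\Phi$ is triangular. Since the Jacobian is constant, the volume of its image is multiplied by $c^dn^{-d/q}\ge n^{-\epsilon/2}$. This proves the first assertion. The second follows from $B=\{x:0\le(\Phi^{-1}(x))_j\le1,\ j\le d\}$ and the bound on the degree of $\Phi^{-1}$. $\blacksquare$
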